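# A Trichotomy for Shared Parameters in Configurable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the difficulty of a configurable Markov decision process depends on the way its transition probabilities are tied together. We describe a configurable component, such as a door, by a polytope of stochastic matrices, which we call a *device*. Worlds are assembled from any number of copies of a fixed finite set of devices. We classify all such sets: with no configuration cost, deciding whether some world attains a given value is in P, is NP-complete, or is complete for the existential theory of the reals. The classification rests on an exact description of the devices for which intermediate settings are never useful. They are those in which no edge of rank two or more can be exposed by a gradient of the expected reward. We conclude by applying the classification to local and global parameterizations, and to policy evaluation in robust MDPs.

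## 1 Introduction

A planning agent can sometimes have its environment adjusted before it starts to act. Configurable Markov decision processes model this situation by treating the transition probabilities as decision variables, to be optimized together with the policy. Metelli, Mutti, and Restelli (2018) search over mixtures of finitely many given worlds. Silva, Melo, and Veloso (2018) attach parameters to individual transitions and follow the gradient.

Silva et al. (2019) proved that the problem is NP-hard even when changes to the world are free. Their reduction uses the same parameter in several states. Some such sharing is needed, since independent transitions can be optimized by dynamic programming (Givan, Leach, and Dean 2000). However, sharing already appears in their simplest example, the CORRIDOR, where the opening of a door controls one transition in each direction. It appears in another form in the RACETRACK, where a single weight affects much of the transition matrix. Worst-case results, including the sharper ones now known for parametric and robust models (Junges et al. 2021; Suilen and Pérez 2026), do not tell these mechanisms apart.

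We therefore ask: *which ways of sharing a parameter are hard, and for which of them is an intermediate setting ever better than all the extreme ones?* We answer both parts for every mechanism whose settings form a polytope.

Our first contribution is a geometric condition that holds exactly when extreme settings always suffice. Doors satisfy it. So does the polytope of all doubly stochastic matrices, although many of its faces do not. Our second contribution is a complexity classification into three cases. Any mechanism that defeats dynamic programming makes the problem NP-hard, even to approximate. Any mechanism that benefits from an intermediate setting, in even one instance, makes it as hard as solving systems of polynomial equations. In particular, the latter happens with parameters that each occur in only two states.

## 2 Preliminaries

We fix notation, state the problem, and define the properties on which the classification depends.

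### Markov Decision Processes

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, transition probabilities $P$, rewards $r(s,a)$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu_0$, written as a row vector. We view $P$ as a matrix with one row per state-action pair. A stationary policy $\pi$ induces a square matrix $P^\pi$ and a reward vector $r^\pi$. Its value function and expected reward are

$$V^\pi=(I-\gamma P^\pi)^{-1}r^\pi,\qquad J^\pi=\mu_0V^\pi .$$

The optimum $J=\max_\pi J^\pi$ is attained by a deterministic policy and can be computed by linear programming (Puterman 2014).

Inequalities between vectors are coordinatewise. A matrix, not necessarily square, is *stochastic* if its rows are probability distributions.

### Configurable MDPs and Devices

A *device* $Q$ is the convex hull of finitely many rational stochastic $m\times n$ matrices. Rows are called *entrances* and columns *exits*. The elements of $Q$ are its *settings*, and its vertices are the *pure* settings.

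A copy of $Q$ is installed in an MDP through two matrices. A nonnegative matrix $U$ gives the probability with which each state-action pair uses each entrance. A stochastic matrix $W$ gives the distribution over states to which each exit leads. With $k$ installed copies, a *configuration* $\mathbf D=(D_1,\dots,D_k)$ selects a setting for each, and defines the world

$$P_{\mathbf D}=\bar P+\sum_{i=1}^kU_iD_iW_i. \tag{1}$$

The fixed part $\bar P\ge0$ satisfies $\bar P\mathbf 1+\sum_iU_i\mathbf 1=\mathbf 1$, so every $P_{\mathbf D}$ is stochastic. We write $J(\mathbf D)$ for the optimal expected reward in this world.

Let $\Gamma$ be a fixed finite set of devices.

**Problem 1** ($\mathrm{CONF}(\Gamma)$). *Given an MDP of the form (1), with rational data and any number of copies of devices from $\Gamma$, and a rational bound $b$, is there a configuration with $J(\mathbf D)\ge b$?*

This is the decision problem of Silva et al. (2019), with zero cost and a prescribed set of components. We call an instance *plain* if it has a single action, and the entrances and exits of all copies are pairwise distinct states. In a plain instance, the entrance states of copy $i$ move to its exit states according to $D_i$.

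The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. It lies between NP and PSPACE, and $\forall\mathbb R$ denotes the class of complements.

### Three Kinds of Devices

Fix a policy $\pi$ and the settings of all copies but one. Then $P^\pi$ is a constant matrix plus $U^\pi DW$, where $D$ is the remaining setting and $U^\pi\ge0$. Let $N_D=(I-\gamma P^\pi)^{-1}$ and

$$d(D)=(\mu_0N_DU^\pi)^\top\ge0,\qquad p(D)=WN_Dr^\pi .$$

These are the discounted flows through the entrances and the values of the exits. The identity $N_D-N_{D'}=\gamma N_DU^\pi(D-D')WN_{D'}$ yields the standard difference formula

$$J^\pi(D)-J^\pi(D')=\gamma\,d(D)^\top(D-D')\,p(D'). \tag{2}$$

In particular, the gradient with respect to $D$ is $\gamma\,dp^\top$, as in the fixed-policy derivative of Silva et al. (2019). Gradients thus have rank at most one, and we only need to know how a device responds to linear functions of this form. Define

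$$h(d,p)=\max_{D\in Q}d^\top Dp,\qquad Q(d,p)=\operatorname*{arg\,max}_{D\in Q}d^\top Dp .$$

The set $Q(d,p)$ is a face of $Q$. An *edge* is a one-dimensional face, possibly the whole polytope. The *rank* of an edge $[D^0,D^1]$ is the rank of $D^1-D^0$.

**Definition 1.** *A device $Q$ is*

- ***aligned*** *if, for every $p\in\mathbb R^n$, the set $Qp=\{Dp:D\in Q\}$ has a coordinatewise greatest element;*
- ***curved*** *if $Q(d,p)$ is an edge of rank at least two for some $d>0$ and some $p$;*
- ***straight*** *if it is not curved.*

In an aligned device, the entrances always agree on a best setting. In a curved device, the boundary between two best settings is a piece of the irreducible quadric $d^\top(D^1-D^0)p=0$. Lemma 1 will show that aligned devices are straight. Each property is a first-order statement over the reals about the vertices, and is therefore decidable.

## 3 Pure Configurations

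We first determine when mixing is useless. The *chambers* of a finite family of hyperplanes are the connected components of the complement of their union.

**Theorem 1.** *For a device $Q$, the following are equivalent.*

*(a) $Q$ is straight.*

*(b) There is a finite family of hyperplanes through the origin of $\mathbb R^n$ such that, for every $d\ge0$, the function $h(d,\cdot)$ is linear on each chamber.*

*(c) In every instance and every configuration, the setting of any copy of $Q$ can be replaced by a pure setting without decreasing $J$.*

We prove (a) ⇒ (b) ⇒ (c) first. The remaining implication follows from a construction that we also use in Section 4.

### Straight Devices

*Proof of (a) ⇒ (b).* Let $\mathcal D$ be the set of differences between distinct vertices of $Q$. For each member $uv^\top$ of $\mathcal D$ of rank one, put $v$ in a finite set $\mathcal V$. We use the hyperplanes orthogonal to the members of $\mathcal V$.

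Call $d>0$ *generic* if

1. $d^\top\Delta\ne0$ for all $\Delta\in\mathcal D$, and
2. $d^\top\Delta$ and $d^\top\Delta'$ are linearly independent whenever $\Delta,\Delta'\in\mathcal D$ are not proportional and $\Delta$ has rank at least two.

Each of these finitely many requirements fails on a proper algebraic subset of $\mathbb R^m$. This is clear for the first kind. For the second, suppose the two images were dependent for every $d$. Write $d^\top\Delta'=\lambda(d)\,d^\top\Delta$ whenever $d^\top\Delta\neq0$. If $d_1^\top\Delta$ and $d_2^\top\Delta$ are independent, then considering $d_1+d_2$ shows that $\lambda(d_1)=\lambda(d_2)$. If they are dependent, we compare both with a third vector whose image is independent of theirs, which exists by the rank assumption. So $\lambda$ is constant, and $\Delta'=\lambda\Delta$ by continuity, a contradiction. Hence generic vectors are dense in the nonnegative orthant.

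Let $d$ be generic, and consider an edge of the polytope $K=\{D^\top d:D\in Q\}$. It is the image of a face $Q(d,p)$. Suppose all differences between vertices of this face had rank at least two. Their images are parallel, so by requirement 2 they would all be proportional. The face would then be an edge of rank at least two, contrary to (a). Some difference therefore has rank one. By requirement 1, the edge of $K$ is parallel to a member of $\mathcal V$.

Consequently, no $p$ in a chamber $\tau$ is orthogonal to an edge of $K$, so $p$ has a unique maximizer over $K$. This maximizer is locally constant in $p$, and hence equals a single vector $g$ throughout $\tau$. Thus $h(d,p)=g^\top p$ on $\tau$. For arbitrary $d\ge0$, approximate $d$ by generic vectors and take a convergent subsequence of the corresponding vectors $g$. □

For the next implication we use the theorem of Kakutani (1941): a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and closed graph, has a fixed point.

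*Proof of (b) ⇒ (c).* Let $D^*$ be the current setting of the copy. Fix the other settings and a policy $\pi$ that is optimal for the current configuration. Choose a chamber $\tau$ whose closure contains $p(D^*)$, and a point $p'\in\tau$.

Since $d(\cdot)$ is continuous, the correspondence $D\mapsto Q(d(D),p')$ has a fixed point $\hat D$. Let $d=d(\hat D)$. By (b), there is a vector $g$ with $h(d,p)=g^\top p$ on the closure of $\tau$.

Take any $D\in Q(d,p')$. The linear function $p\mapsto g^\top p-d^\top Dp$ is nonnegative on the open set $\tau$ and vanishes at $p'$, so it is identically zero. Hence $d^\top D=g^\top$. This applies to $\hat D$, and also to any vertex $D^\circ$ of the face $Q(d,p')$. Applying (2) twice,

$$J^\pi(\hat D)-J^\pi(D^\circ)=\gamma\,d^\top(\hat D-D^\circ)\,p(D^\circ)=0,$$

$$J^\pi(\hat D)-J^\pi(D^*)=\gamma\big[h(d,p(D^*))-d^\top D^*p(D^*)\big]\ge0 .$$

Therefore $J(D^\circ)\ge J^\pi(D^\circ)\ge J^\pi(D^*)=J(D^*)$. □

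### Curved Devices

We now show that every curved device can multiply numbers. The first step isolates two separate ways of reading its setting.

**Lemma 1.** *If $Q$ is curved, there are an edge $[D^0,D^1]$ and rational vectors $d^*>0$, $e$, $p^*$, $q$ such that $Q(d^*,p^*)=[D^0,D^1]$ and, with $\Delta=D^1-D^0$,*

$$d^{*\top}\Delta p^*=e^\top\Delta q=0,\qquad d^{*\top}\Delta q=e^\top\Delta p^*=1. \tag{3}$$

*Moreover, $Q$ is not aligned.*

*Proof.* Start with an edge and a pair $(d,p)$ as in Definition 1. A pair exposes this edge exactly when $d^\top\Delta p=0$ and $d^\top(D^0-D)p>0$ for all other vertices $D$. Small changes that preserve the equality therefore preserve the face.

The row space of $\Delta$ has dimension at least two, so it contains a nonzero vector $u^\top\Delta$ orthogonal to $p$. Adding a small multiple of $u$ to $d$, we may assume $d^\top\Delta\ne0$. The same argument with the column space lets us assume $\Delta p\ne0$. Now choose a rational $d^*$ close to $d$, and a rational $p^*$ close to $p$ in the hyperplane $d^{*\top}\Delta p^*=0$.

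Choose a rational $q$ with $d^{*\top}\Delta q=1$. The nonzero vector $\Delta p^*$ is orthogonal to $d^*$ and $\Delta q$ is not, so the two are independent. A rational $e$ satisfying (3) therefore exists.

Finally, $D^0p^*$ and $D^1p^*$ are distinct maximizers of $d^*>0$ over $Qp^*$. A greatest element of $Qp^*$ would be the only maximizer. □

A *circuit* on $\theta\in[0,1]^k$ consists of gates $g_1,\dots,g_k$ and an output $F$ of the form

$$g_i=\theta_iT_i,\qquad T_i=a_i+\sum_jA_{ij}\theta_j+\sum_{j<i}H_{ij}g_j,\qquad F=f_0+\sum_i(f_i\theta_i+c_ig_i),$$

with rational coefficients and $c_i\in[1,3]$. It is *$\beta$-weak* if $|H_{ij}|\le\beta/k$ for all $j<i$.

**Lemma 2.** *Let $Q$ be curved and let $\gamma\in(0,1)$ be rational. There is a rational $\beta>0$ with the following property. From any $\beta$-weak circuit one can construct, in polynomial time, a plain instance with $k$ copies of $Q$, and rationals $\kappa$ and $\lambda>0$, such that*

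*(i) the configuration $D_i=D^0+\theta_i\Delta$ has value $\kappa+\lambda F(\theta)$, for every $\theta\in[0,1]^k$;*

*(ii) every optimal configuration has this form.*

*Proof.* We encode the circuit as a linear system, realize the system as a Markov chain, and then locate the optima.

Let $\eta>0$ be a sufficiently small rational that depends only on $Q$, $\gamma$ and the vectors of Lemma 1. Constants in $O(\cdot)$ do not depend on $\eta$ or on the circuit. For a matrix, $\|\cdot\|$ is the larger of its maximum absolute row sum and its maximum absolute column sum. This norm is submultiplicative. Estimates on vectors are entrywise.

**The linear system.** For a rational $\varepsilon>0$ and any configuration, consider the following equations in $p_i\in\mathbb R^n$ and $w_i\in\mathbb R^m$:

$$p_i=p^*+\Big(\varepsilon a_i+\varepsilon\sum_jA_{ij}e^\top w_j+\sum_{j<i}H_{ij}d^{*\top}w_j\Big)q,\qquad w_i=(D_i-D^0)p_i .$$

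In stacked form they read

$$p=v+Bw,\qquad w=Ep, \tag{4}$$

where $v_i=p^*+\varepsilon a_iq$, and $E$ is block diagonal with blocks $D_i-D^0$. Let $\omega$ be the vector with blocks $\omega_i=c_id^*+\varepsilon f_ie$.

Take $\beta=\eta/(4\|d^*\|_\infty\|q\|_\infty)$. We can then choose $\varepsilon$, of polynomial bit length, so that $\varepsilon|a_i|\le\eta$, $\varepsilon|f_i|\le\eta$, and all entries of $B$ have absolute value at most $\eta/(2k)$. Since $\|B\|=O(\eta)$ and $\|E\|=O(1)$, system (4) has a unique solution.

Suppose $D_i=D^0+\theta_i\Delta$ for all $i$. Set $p_i=p^*+\varepsilon T_iq$ and $w_i=\theta_i\Delta p_i$. By (3), $e^\top w_i=\theta_i$ and $d^{*\top}w_i=\varepsilon g_i$. These vectors therefore solve (4), and

$$\omega^\top w=\varepsilon\,(F(\theta)-f_0). \tag{5}$$

**The Markov chain.** Let $\bar D$ be block diagonal with $k$ blocks $D^0$, and define

$$B'=B+\tfrac{\eta}{k}\mathbf 1\mathbf 1^\top,\qquad G=B'(I+\bar DB')^{-1},\qquad \nu^\top=\omega^\top(I+\bar DB')^{-1}.$$

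The entries of $B'$ lie between $\eta/(2k)$ and $3\eta/(2k)$, and $\|(I+\bar DB')^{-1}-I\|=O(\eta)$. The entries of $G$ thus differ from those of $B'$ by $O(\eta^2/k)$. For small $\eta$, the matrix $G$ is positive and has row sums at most $\gamma^2$. Likewise $\nu_i=c_id^*+O(\eta)$ is positive.

The states are the entrances, the exits, and an absorbing sink. The exits have reward vector $v-G\bar Dv$, and all other rewards are zero. The exits move to the entrances with probabilities $G/\gamma^2$, and otherwise to the sink. The initial distribution is $\nu/\|\nu\|_1$ on the entrances.

If $\hat p$ is the vector of exit values, the entrance values are $\gamma(\bar D+E)\hat p$. So $\hat p$ is the unique solution of

$$\hat p=v-G\bar Dv+G(\bar D+E)\hat p . \tag{6}$$

We claim that $\hat p=v+B'w$, where $(p,w)$ solves (4). This vector differs from $p$ by a multiple of $\mathbf 1$, and $E\mathbf 1=0$, so $E\hat p=w$. The right side of (6) then equals $v+G(I+\bar DB')w=v+B'w$, as required. Consequently, in every configuration,

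$$J=\frac{\gamma}{\|\nu\|_1}\,\nu^\top(\bar D\hat p+w)=\frac{\gamma}{\|\nu\|_1}\big(\nu^\top\bar Dv+\omega^\top w\big).$$

Together with (5), this proves (i).

**The optima.** Differentiating (4) shows that the gradient of $\omega^\top w$ with respect to $D_i$ is $d_ip_i^\top$, where $d^\top=\omega^\top(I-EB)^{-1}$ and $p=(I-BE)^{-1}v$. Since $Q$ is convex, an optimal configuration satisfies $D_i\in Q(d_i,p_i)$ for all $i$. Uniformly over configurations, $d_i/c_i=d^*+O(\eta)$ and $p_i=p^*+O(\eta)$. For small $\eta$, every vertex other than $D^0$ and $D^1$ therefore remains strictly worse than $D^0$ for the pair $(d_i,p_i)$. Hence $D_i\in[D^0,D^1]$, which proves (ii). □

*Proof of Theorem 1, (c) ⇒ (a).* Suppose $Q$ is curved. Apply Lemma 2 to the one-gate circuit $F=\theta(1-\theta)$. The resulting instance has a single copy of $Q$, and its only optimal setting is the midpoint of an edge. So (c) fails. □

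## 4 Hardness

We can now state the classification.

**Theorem 2.** *Let $\Gamma$ be a finite set of devices.*

1. *If all its devices are aligned, $\mathrm{CONF}(\Gamma)$ is in P.*
2. *If all are straight and some device is not aligned, $\mathrm{CONF}(\Gamma)$ is NP-complete.*
3. *If some device is curved, $\mathrm{CONF}(\Gamma)$ is $\exists\mathbb R$-complete.*

*The lower bounds hold on plain instances, for every fixed rational $\gamma\in(0,1)$. In cases 2 and 3, there is also a constant $\epsilon(\Gamma,\gamma)>0$ such that approximating the optimal value within additive error $\epsilon$ is NP-hard, with rewards in $[0,1]$.*

The next three subsections prove the upper bounds and the two lower bounds.

### Upper Bounds

*Proof.* Case 1 is the familiar dynamic programming argument, which we include for completeness. Let $y_i(V)$ be the coordinatewise maximum of $DW_iV$ over the vertices $D$ of the $i$-th copy, and define

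$$(\mathcal TV)(s)=\max_a\Big[r+\gamma\bar PV+\gamma\sum_iU_i\,y_i(V)\Big](s,a).$$

This is a monotone $\gamma$-contraction that dominates the Bellman operator of every configuration. Its fixed point $V^\circ$ therefore dominates all their value functions. We obtain $V^\circ$ by minimizing $\mathbf 1^\top V$ subject to $V\ge\mathcal TV$. This is a linear program of polynomial size once we introduce variables $y_i\ge DW_iV$. By alignment, a single vertex $D_i$ attains all coordinates of $y_i(V^\circ)$. The Bellman operator of $(D_1,\dots,D_k)$ fixes $V^\circ$, so this configuration is optimal.

In case 2, applying Theorem 1 to one copy at a time gives an optimal configuration that is pure. We guess it and solve the resulting MDP.

In case 3, we quantify existentially over the settings and a vector $V$. We require $\mu_0V\ge b$ and, for each state $s$, that $V(s)=[r+\gamma P_{\mathbf D}V](s,a)$ for some action $a$. □

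### Devices That Are Not Aligned

We reduce from MAX-CUT. For a graph with edge set $\mathcal E$, let $\mathrm{mc}$ be the largest fraction of edges in a cut. Deciding whether $\mathrm{mc}$ reaches a given bound is NP-complete (Garey, Johnson, and Stockmeyer 1976). Approximating it within some absolute additive constant is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998). By Lemma 1, the following reduction applies to case 3 as well as case 2.

*Proof.* Let $Q$ be a device that is not aligned. The vectors $p$ for which $Qp$ has a greatest element form a closed set, so some rational $p$ lies outside it. After shifting and scaling, $p\in[0,1]^n$. Let $K=Qp\subseteq[0,1]^m$.

Some $d>0$ has more than one maximizer over $K$. Otherwise the maximizer would be locally constant, hence constant on the positive orthant, and hence a greatest element. The vectors $d>0$ maximized by two given vertices of $K$ are described by rational linear conditions, so we may take $d$ rational, with $\mathbf 1^\top d=1$.

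Let $K_0$ be the face of $K$ that maximizes $d$, and $h_0$ the maximum value. Choose a coordinate $j$ whose range on $K_0$ has length $\rho>0$. Some entry $D_{jl}$ then has a range of length $\sigma\in(0,1]$ on $Q$. Fix a rational $\Lambda$ such that $\Lambda d_j\ge1$, and $\Lambda(h_0-d^\top w)\ge1$ for every vertex $w$ of $K$ outside $K_0$.

For each node $u$ of the graph, install a copy of $Q$ whose exits collect the rewards $p$ and move to an absorbing sink. All other rewards are zero. The entrances of this copy have values $\gamma w_u$, where $w_u=D_up$ ranges over $K$.

For each edge $\{u,v\}$, install two more copies. In the first, exit $l$ moves to entrance $j$ of $u$, and the other exits move to entrance $j$ of $v$. In the second, $u$ and $v$ are exchanged. If $t$ and $t'$ are the $(j,l)$ entries of these two copies, the values of their $j$-th entrances sum to

$$\gamma^3\big[w_u(j)+w_v(j)+(t-t')(w_u(j)-w_v(j))\big].$$

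With the best $t$ and $t'$, the last term in brackets is $\sigma|w_u(j)-w_v(j)|$.

To form the initial distribution, each edge puts weight 1 on each of these two entrances. It also puts the weights $\gamma^2(\Lambda d-\mathbb 1_j)\ge0$ on the entrances of $u$, and the same on those of $v$, where $\mathbb 1_j$ is the $j$-th unit vector. The total weight per edge is a constant $Z$, and we normalize. After the edge copies are optimized,

$$J=\frac{\gamma^3}{Z|\mathcal E|}\sum_{\{u,v\}\in\mathcal E}\Big[\Lambda d^\top(w_u+w_v)+\sigma|w_u(j)-w_v(j)|\Big].$$

This function is convex, so it has a maximizer in which each $w_u$ is a vertex of $K$. Moving a vertex from outside $K_0$ into $K_0$ increases the first term of each affected bracket by at least 1, and decreases the second by at most 1. We may thus assume that all $w_u$ lie in $K_0$, where the first term is constant. By convexity again, each $w_u(j)$ can be taken at one of the two ends of its range on $K_0$. Such choices correspond to cuts, so

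$$\max_{\mathbf D}J(\mathbf D)=\frac{\gamma^3}{Z}\big(2\Lambda h_0+\sigma\rho\cdot\mathrm{mc}\big).$$

All coefficients depend only on $Q$ and $\gamma$. This proves both NP-hardness and hardness of approximation. □

### Devices That Are Curved

We start from ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek, and Miltzow 2022). It asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

We would like a circuit that outputs minus the sum of the squared residuals. However, each variable of a circuit multiplies only once, and every gate must contribute to the output. We therefore use two extra copies of each variable, arranged so that their unwanted contributions cancel.

*Proof.* Replace each equation $xy=1$ by $u=x+y$ and $u^2-x^2-y^2=2$, with a new variable $u\in[1,4]$. Then rescale all ranges to $[0,1]$. The problem becomes that of finding a common zero $x\in[0,1]^N$ of functions

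$$\ell_j(x)=\alpha_j+\sum_i(\alpha_{ji}x_i+\alpha'_{ji}x_i^2).$$

Let $L$ be one plus the sum of the absolute values of all coefficients. Define

$$S=\sum_j\ell_j^2,\qquad t_0=\sum_j\alpha_j\ell_j,\qquad t_i=\sum_j\alpha_{ji}\ell_j,\qquad t'_i=\sum_j\alpha'_{ji}\ell_j .$$

Then

$$S=t_0+\sum_i(x_it_i+x_i^2t'_i),\qquad |t_i|+|t'_i|\le L\sqrt S. \tag{7}$$

Let $\delta=\min\{1/(16NL^2),\ \beta/(9N)\}$, with $\beta$ from Lemma 2. The circuit has $3N$ variables $x_i,y_i,z_i$. Its gates, with all $X_i$ first and all $Z_i$ last, and its output are

$$\begin{aligned}
X_i&=x_i\,(-x_i),\\
Y_i&=y_i\,(2x_i-y_i+\delta^2t'_i),\\
Z_i&=z_i\,\big(2x_i-z_i-\delta^2t'_i-\delta^3t_i-\delta(X_i+Y_i)\big),\\
F&=\sum_i(2X_i+Y_i+Z_i)-\delta^3t_0 .
\end{aligned}$$

Here $t_0,t_i,t'_i$ are read as affine functions of the variables $x_1,\dots,x_N$ and the gates $X_1,\dots,X_N$. Their coefficients have absolute value at most $L^2$. Thus the coefficient of one gate inside another is at most $3\delta\le\beta/(3N)$ in absolute value, and every gate has a coefficient in $[1,3]$ in $F$. The circuit is $\beta$-weak.

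Substituting $X_i+Y_i=-(x_i-y_i)^2+\delta^2y_it'_i$ and using (7), we obtain

$$F=-\delta^3S+\sum_i\big[R_i-(1-\delta z_i)(x_i-y_i)^2-(x_i-z_i)^2\big], \tag{8}$$

where

$$R_i=\delta^2(y_i-z_i)t'_i+\delta^3(x_i-z_i)t_i+\delta^3(x_i^2-y_iz_i)t'_i .$$

We claim that the system has a solution if and only if $\max F\ge0$.

(⇒) If $S(x)=0$, take $y=z=x$. Every term of (8) vanishes.

(⇐) Let $\zeta_i=|x_i-y_i|+|x_i-z_i|$. Each of $|y_i-z_i|$, $|x_i-z_i|$ and $|x_i^2-y_iz_i|$ is at most $\zeta_i$. By (7) and the inequality of arithmetic and geometric means,

$$|R_i|\le2\delta^2L\zeta_i\sqrt S\le\tfrac18\zeta_i^2+8\delta^4L^2S .$$

Since $\delta\le1/2$, the two terms subtracted from $R_i$ in (8) sum to at least $\zeta_i^2/4$. As $8NL^2\delta\le1/2$,

$$F\le-\tfrac12\delta^3S-\tfrac18\sum_i\zeta_i^2 .$$

So $F\ge0$ forces $S(x)=0$ and $y=z=x$.

By Lemma 2, the system is solvable exactly when the constructed instance attains the bound $b=\kappa$. This completes the proof of Theorem 2. □

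## 5 Consequences for Parameterizations

We apply the classification to the two families of parameterizations distinguished by Silva et al. (2019), and then discuss its use and its limits.

### Local Parameterizations

A single parameter $\theta\in[0,1]$ defines a segment $D^0+\theta\Delta$, with $\Delta\neq0$. Taking $p=0$ in Definition 1 shows that the segment is curved exactly when $\Delta$ has rank at least two. If $\Delta=uv^\top$, it is aligned exactly when $u$ has no two entries of opposite signs. Theorem 2 becomes the following test.

| Effect $\Delta$ of the parameter | Extreme settings always suffice | Complexity |
|---|---|---|
| $uv^\top$, with $u$ of one sign | yes | P |
| $uv^\top$, with $u$ of both signs | yes | NP-complete |
| rank at least two | no | $\exists\mathbb R$-complete |

For example, let two states each choose between two successors with probabilities $\theta$ and $1-\theta$, the four successors being distinct. This device has rank two. The problem is thus $\exists\mathbb R$-complete with a single action and with each parameter occurring in only two states.

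**Corridor** A door between cells $A$ and $G$ has one entrance on each side, and the two cells as exits. Its settings are

$$D_\theta=\begin{pmatrix}1-\theta&\theta\\ \theta&1-\theta\end{pmatrix},\qquad \Delta=\begin{pmatrix}1\\-1\end{pmatrix}\begin{pmatrix}-1&1\end{pmatrix}.$$

Doors fall in the middle case. For any layout and any rewards, some optimal world has every door fully open or fully closed.

Hardness also persists when each door must join its own two cells, by an adaptation of the 3-SAT reduction of Silva et al. For each variable, create cells $A$ and $G$ joined by a door. Trying the door has reward 0 in $A$ and reward 1 in $G$. Other actions lead to a sink with no reward. Then

$$V(A)+V(G)=\frac1{1-\gamma},\qquad V(G)-V(A)=\frac1{1-\gamma+2\gamma\theta}.$$

So $V(A)$ is largest only at $\theta=1$, and $V(G)$ only at $\theta=0$. Start in a uniformly random clause state with one action per literal. The action leads to the corresponding $A$ for a positive literal, or $G$ for a negative one. Its reward is $-\gamma$ times the largest possible value of that cell. Value 0 is attainable exactly when the formula is satisfiable.

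### Global Parameterizations

A convex hull of $M$ worlds is a single device whose entrances are all the state-action pairs. If it is straight, Theorem 1 reduces the search over mixtures to solving $M$ ordinary MDPs. Straightness does not require all edges to have rank one, as the next example shows.

**Switchboard** Let $Q$ consist of all doubly stochastic $m\times m$ matrices, with $m\ge2$. Its pure settings connect entrances to exits one to one. By the rearrangement inequality, $d^\top Dp$ is maximized by matching the entries of $d$ and $p$ in sorted order. Hence $h(d,\cdot)$ is linear on the chambers of the hyperplanes $p_j=p_l$, and $Q$ is straight. It is not aligned, because the entrances compete for the best exit. The problem is therefore NP-complete, and some permutation is optimal in every installation, even when the exits feed back into the entrances.

For $m\ge3$, the segment from the identity to an $m$-cycle is an edge of $Q$ of rank $m-1$. Taken alone, it is a curved device. Restricting every switchboard to this edge raises the complexity from NP-complete to $\exists\mathbb R$-complete.

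### Modeling Considerations

Constraints between parameters can act like sharing. Give the two states in the example above separate parameters $\theta_1$ and $\theta_2$. The device is now aligned. Adding the budget $\theta_1+\theta_2\le1$ makes it curved, since $d=(1,1)$ and $p=(1,0,1,0)$ expose the rank-two edge $\theta_1+\theta_2=1$.

Two assumptions delimit our results. First, the upper bounds hold for every installation, but the lower bounds use the freedom to choose where devices are placed. A restricted placement can be easier, for instance when all entrances of each copy are actions of a single state. Second, we assumed that configuration is free. The lower bounds remain valid when costs are allowed, but Theorem 1 does not extend. In the CORRIDOR with $\gamma=0.9$, initial cell $A$ and cost $1.2\,\theta$, the best opening is $\theta\approx0.85$.

### Algorithmic Considerations

With straight devices, the output of a gradient method can be rounded without loss. We visit the copies in turn, try each vertex, and keep the best. With a curved device, even rational settings may be insufficient. The last reduction, applied to $2x^2-1=0$, gives an instance whose unique optimum uses the mixing weight $1/\sqrt2$.

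The classification also applies when an adversary chooses the world.

**Corollary 1.** *Given an uncertainty set of the form (1) over $\Gamma$, a rational stationary policy $\pi$, and a rational $b$, deciding whether $\min_{\mathbf D}J^\pi(\mathbf D)>b$ is in P, coNP-complete, or $\forall\mathbb R$-complete, in the three respective cases of Theorem 2. In the first two cases, some worst-case configuration is pure.*

*Proof.* Fixing $\pi$ gives a single-action instance of the form (1). After the rewards and the bound are negated, the question is the complement of Problem 1. The lower bounds of Theorem 2 use a single action, and the last claim follows from Theorem 1. □

## 6 Related Work

The closest work is that of Grand-Clément, Si, and Wang (2024), who characterize the uncertainty sets for which robust and optimistic policy evaluation obey a dynamic programming equation. Alignment is a version, for one device, of their simultaneous solvability property with rewards that do not depend on the next state. We claim no novelty for the tractable case, which also covers bounded-parameter MDPs (Givan, Leach, and Dean 2000) and factor models (Goyal and Grand-Clément 2023). Their characterization does not say whether other algorithms might succeed when dynamic programming fails. Theorem 2 shows that, for freely placed copies of fixed polytopes, none runs in polynomial time unless P = NP. It also determines the exact complexity of every remaining case.

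Several lower bounds are known for unrestricted coupling. Wiesemann, Kuhn, and Rustem (2013) proved that policy evaluation over general polytopes is NP-hard. Junges et al. (2021) proved that reachability in parametric Markov chains is $\exists\mathbb R$-complete. Suilen and Pérez (2026), building on Engelen et al. (2026), proved $\forall\mathbb R$-completeness of non-rectangular policy evaluation, with a non-strict threshold. These reductions design the coupling to suit the problem being encoded. Ours must work with whichever device is prescribed. This style of classification goes back to Schaefer (1978). The use of squared penalties and graded small weights to simulate a circuit is familiar from quadratic programming (Fearnley et al. 2024).

Finally, the solution of a linear system is known to vary monotonically along a rank-one change of its matrix. This fact underlies vertex results for interval systems (Neumaier and Pownuk 2007) and the line theorem for value functions (Dadashi et al. 2019). Rank-one perturbations are also central to the analysis of norm-bounded uncertainty by Kumar et al. (2025). Such monotonicity already implies that doors need only their extreme settings. It does not directly handle the switchboard, where a point inside a higher-rank edge is interior to no feasible rank-one segment. The fixed-point argument of Theorem 1 covers these devices, and its converse shows that the criterion is exact.

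## 7 Conclusion

We asked which ways of tying transition probabilities together make a configurable MDP hard, and answered the question for all polytopal devices when configuration is free.

First, we showed that pure settings always suffice exactly when no matrix $dp^\top$ with $d>0$ exposes an edge of rank two or more. Second, we showed that this property and alignment determine whether the problem is in P, NP-complete, or $\exists\mathbb R$-complete. Last, we applied the criterion to concrete parameterizations. For a single parameter, it reduces to the rank and sign pattern of one matrix, and it places the door of the CORRIDOR in the NP-complete case.

## References

Abrahamsen, M.; Adamaszek, A.; and Miltzow, T. 2022. The art gallery problem is ∃R-complete. *Journal of the ACM* 69(1).

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

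Dadashi, R.; Ali Taïga, A.; Le Roux, N.; Schuurmans, D.; and Bellemare, M. G. 2019. The value function polytope in reinforcement learning. In *Proceedings of ICML*.

Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Fearnley, J.; Goldberg, P. W.; Hollender, A.; and Savani, R. 2024. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC*.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3):237–267.

Givan, R.; Leach, S.; and Dean, T. 2000. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122(1-2):71–109.

Goyal, V., and Grand-Clément, J. 2023. Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research* 48(1):203–226.

Grand-Clément, J.; Si, N.; and Wang, S. 2024. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.

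Junges, S.; Katoen, J.-P.; Pérez, G. A.; and Winkler, T. 2021. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences* 119:183–210.

Kakutani, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8(3):457–459.

Kumar, N.; Gupta, A.; Elfatihi, M. M.; Ramponi, G.; Levy, K. Y.; and Mannor, S. 2025. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432.

Metelli, A. M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. In *Proceedings of ICML*.

Neumaier, A., and Pownuk, A. 2007. Linear systems with large uncertainties, with applications to truss structures. *Reliable Computing* 13(2):149–172.

Papadimitriou, C. H., and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43(3):425–440.

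Puterman, M. 2014. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Schaefer, T. J. 1978. The complexity of satisfiability problems. In *Proceedings of STOC*, 216–226.

Silva, R.; Farina, G.; Melo, F. S.; and Veloso, M. 2019. A theoretical and algorithmic analysis of configurable MDPs. In *Proceedings of ICAPS*.

Silva, R.; Melo, F. S.; and Veloso, M. 2018. What if the world were different? Gradient-based exploration for new optimal policies. In *Proceedings of the Fourth Global Conference on Artificial Intelligence*, 229–242.

Suilen, M., and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Mathematics of Operations Research* 38(1):153–183.
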